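\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\bs{\boldsymbol}
\def\PP{\mathcal{P}}
\def\Bin{\mathop{\mathrm{Bin}}\nolimits}
\def\Poiss{\mathop{\mathrm{Poiss}}\nolimits}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\Var{\mathop{\mathrm{Var}}\nolimits}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf The Best Constant in a Square-Root Bound for the Density Ratio of
Poisson Binomial and Poisson Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sum of independent Bernoulli variables with parameters $p_i \in [0,1)$ and mean
$\lambda \in (0,\infty)$, and put $\Delta = \lambda^{-1}\sum_i p_i^2$. We show that the ratio of its
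point probabilities to those of the Poisson distribution with mean $\lambda$ is at most
$C_*(1-\Delta)^{-1/2}$, where $C_* = \max_{y>0}\sqrt{2\pi y}\,e^{-y}I_0(y) = 1.17516\ldots$, and that
no smaller constant works. For $\Delta \le 1/2$, the best bound depending on $\Delta$ only is exactly
$e^\Delta$. For every $\Delta \ge 1/2$, the square-root bound exceeds the best such bound by less
than $3.1$ percent.
\end{abstract}


\section{Introduction and main results}

Let $X = \sum_{i\ge1} Z_i$, where the $Z_i$ are independent Bernoulli variables with means
$p_i \in [0,1)$, and suppose that $\lambda := \sum_{i \ge 1} p_i \in (0,\infty)$. We write $Q$ for the
distribution of $X$, $b(x) := \Pr(X = x)$, and $\pi_\lambda(x) := e^{-\lambda}\lambda^x/x!$ for the
weights of $\Poiss_\lambda$. The accuracy of the Poisson approximation is governed by
\[
	\Delta \ := \ \lambda^{-1}\sum_{i\ge1} p_i^2 \ = \ 1 - \Var(X)/\Ex(X) .
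\]
For instance, the total variation distance is at most $(1-e^{-\lambda})\Delta$ \citep{BH}. This paper
is about the maximal density ratio
\[
	\rho(Q,\Poiss_\lambda) \ := \ \sup_{x \ge 0} r(x), \qquad r(x) \ := \ b(x)/\pi_\lambda(x) ,
\]
that is, the smallest $\rho$ such that $Q(A) \le \rho \Poiss_\lambda(A)$ for all sets $A$.

\citet{DW} proved that $\rho(Q,\Poiss_\lambda) \le (1-p_*)^{-1}$, where $p_* := \max_i p_i \ge \Delta$,
and that $\rho(Q,\Poiss_\lambda) \le e^\Delta$ if $\lambda \le 1$. They conjectured the general bound
$(1-\Delta)^{-1}$. Other results point to the exponent $-1/2$. If $Q = \Bin(n,p)$, then $\Delta = p$,
and the maximal ratio tends to $(1-p)^{-1/2}$ as $n \to \infty$ \citep{AR}; \citet{DSW} give
non-asymptotic versions. For unequal $p_i$, inequality (4.5) of \citet{BCG} yields
$r(x) \le 4e(1-\Delta)^{-1/2}$ when $\lambda \ge 1/2$ and $\lambda/4 \le x \le 4\lambda$.

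\paragraph{Main results.}
We determine the best constant in a bound of the latter type, with no restriction on $\lambda$ or $x$.
Let $I_0(y) = \sum_{k\ge0} (y/2)^{2k}/k!^2$ be the modified Bessel function, and set
\[
	f(y) \ := \ \sqrt{2\pi y}\, e^{-y} I_0(y), \qquad
	C_* \ := \ \max_{y > 0} f(y) \ = \ 1.17516\ldots .
\]
The number $C_*/\sqrt{2\pi} = 0.4688\ldots$ was identified by \citet{BCV} as the least upper bound for
$\Var(X)^{1/2}\, b(x)$.

\begin{Theorem}
\label{thm:sqrt}
If $p_i \in [0,1)$ for all $i$ and $0 < \lambda < \infty$, then
\[
	\rho(Q,\Poiss_\lambda) \ \le \ C_* (1-\Delta)^{-1/2} .
\]
\end{Theorem}

For small and moderate $\Delta$ there is a better bound.

\begin{Theorem}
\label{thm:exp}
Under the same assumptions,
\[
	\rho(Q,\Poiss_\lambda) \ \le \ \max\bigl\{ e^\Delta, (1-\Delta)^{-18/25} \bigr\} .
\]
In particular, $\rho(Q,\Poiss_\lambda) \le e^\Delta$ whenever $\Delta \le 1/2$.
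\end{Theorem}

Both terms in the maximum are strictly smaller than the conjectured bound $(1-\Delta)^{-1}$, and hence
smaller than $(1-p_*)^{-1}$. To see how much room is left, let $R(\delta)$ denote the supremum of
$\rho(Q,\Poiss_\lambda)$ over all sequences $\bs{p} = (p_i)_{i\ge1}$ as above with $\Delta = \delta$.

\begin{Theorem}
\label{thm:sharp}
For $0 < \delta \le 1/2$ we have $R(\delta) = e^\delta$. For $1/2 \le \delta < 1$,
\[
	1.14 \ \le \ \sqrt{1-\delta}\, R(\delta) \ \le \ C_* ,
\]
and $\sqrt{1-\delta}\, R(\delta) \to C_*$ as $\delta \to 1$.
\end{Theorem}

Thus the exponent and the constant in Theorem~\ref{thm:sqrt} are both optimal. Since
$C_*/1.14 < 1.031$, that theorem overestimates $R(\delta)$ by less than $3.1$ percent for every
$\delta \ge 1/2$.

\begin{Remark}[Range of the bound $e^\Delta$]
The identity $R(\delta) = e^\delta$ fails at $\delta = 5/8$. Indeed,
$\Bin(2,25/32) * \Poiss_{25/64}$ is a limit of Poisson binomial distributions with $\Delta = 5/8$, and
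formula \eqref{eq:series} below gives $r(2) > 1.869 > e^{5/8}$. We do not determine the exact point at
which the identity stops.
\end{Remark}

In Section~\ref{sec:aux} we show that a counterexample to either upper bound would produce one which is
the convolution of a binomial and a Poisson distribution and satisfies explicit stationarity equations.
We then derive estimates for such convolutions. The three theorems are deduced in
Section~\ref{sec:proofs}.


\section{Auxiliary results}
\label{sec:aux}

\subsection{Allowing a Poisson summand}

We enlarge the model so that maximizers exist. Let $\PP$ be the set of pairs $(\mu,\bs{p})$ with
$\mu \ge 0$, $p_i \in [0,1]$ and $\lambda := \mu + \sum_i p_i \in (0,\infty)$. From now on
\[
	X \ = \ N + \sum_{i \ge 1} Z_i ,
\]
where $N \sim \Poiss_\mu$ is independent of the $Z_i$. Put $\lambda_k := \sum_i p_i^k$ for $k = 2,3$,
$\Delta := \lambda_2/\lambda$ and $\sigma^2 := \Var(X) = \lambda - \lambda_2$, and define $Q$, $b$ and
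$r$ as before. With $w := z-1$, the generating function of $X$ is
\begin{equation}
\label{eq:G}
	G(z) \ = \ e^{\lambda w} \prod_{i\ge1} (1 + p_i w) e^{-p_i w} .
\end{equation}

The last inequality in the next proposition is contained in the proof of Theorem~2 of \citet{DW}. We
include a short argument.

\begin{Proposition}
\label{prop:crude}
On $\PP$ we have $r(x) \le e^\lambda$ and $r(x) \le \exp(\Delta(4x - \lambda/2))$ for all $x \ge 0$.
Moreover, $r(1) \le e^\Delta$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:crude}]
By approximation we may assume that $\mu = 0$ and that only finitely many $p_i$ are positive. Then
$b(x) \le \sum_{\#J = x}\prod_{i \in J} p_i \le \lambda^x/x!$, which is the first claim. For
$p \in [0,1]$ we have $1-p \le e^{-p-p^2/2}$ and $e^{p+p^2/2} \le 1+4p$. Hence
\[
	b(x) \ \le \ e^{-\lambda-\lambda_2/2} \sum_{\#J = x} \prod_{i\in J} p_i(1+4p_i)
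	\ \le \ e^{-\lambda\Delta/2} (1+4\Delta)^x \, \pi_\lambda(x) ,
\]
which implies the second claim. By Rolle's theorem, $G'/\lambda$ has only real zeros, so it generates a
sum of independent Bernoulli variables. The mean of this sum is $G''(1)/\lambda = \lambda - \Delta$.
Therefore $b(1)/\lambda = G'(0)/\lambda \le e^{\Delta-\lambda}$.
\end{proof}

\subsection{The structure of maximizers}

For a fixed integer $x \ge 2$ and $\kappa \in [1/2,1)$, consider the function
\[
	\Phi_\kappa \ := \ (1-\Delta)^\kappa \, r(x)
\]
on $\PP$. Reducing an extremal problem for Bernoulli sums to a few distinct parameters is a method of
\citet{Hoeffding}. Our use of the first-order conditions and the three-parameter perturbation in Step~4
below are adapted from Section~3.1 of \citet{BCV}, where $\sigma b(x)$ is maximized for a fixed number
of summands.

\begin{Proposition}
\label{prop:max}
Suppose that $\sup_\PP \Phi_\kappa > 1$. Then $\Phi_\kappa$ has a maximizer with the following
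property. If $\kappa \ge 5/8$, or if $\Delta > 1/2$ at this maximizer, then
\[
	Q \ = \ \Bin(n,p) * \Poiss_\mu \qquad\text{with } n \ge 1, \ 0 < p < 1, \ \mu > 0 ,
\]
and the numbers $m := \Ex(N \,|\, X = x)$ and $m' := m + n - x$ satisfy
\begin{equation}
\label{eq:stat}
	m \ = \ \mu(1+\alpha) \ > \ 0, \qquad m' \ = \ nq(1-pt) \ > \ 0 ,
\end{equation}
where $q := 1-p$, $t := \kappa/\sigma^2$ and $\alpha = t(1-2p)$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:max}]
\emph{Step 1: Existence.} By Proposition~\ref{prop:crude} we may restrict $\lambda$ to an interval
$[\lambda_o, 8x]$ with $\lambda_o > 0$. We may also assume that $p_1 \ge p_2 \ge \cdots$. The resulting
set of pairs $(\lambda,\bs{p})$ with $\sum_i p_i \le \lambda$ is compact in the product topology. On
this set $p_i \le 8x/i$, so $\lambda_2$, $\lambda_3$ and, by \eqref{eq:G}, $b(x)$ are continuous. Hence
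$\Phi_\kappa$ attains its maximum, and we choose a maximizer for which $\lambda_3$ is largest. Since
$\Phi_\kappa > 1$ there, $b(x) > 0$ and $0 < \Delta < 1$.

\emph{Step 2: First-order conditions.} Add a dummy summand $Z_0$ with $p_0 = 0$. Let $b_i$ be the
probability mass function of $X - Z_i$, and put
\[
	g_i \ := \ \frac{\partial \log b(x)}{\partial p_i} \ = \ \frac{b_i(x-1) - b_i(x)}{b(x)}
	\qquad (i \ge 0) .
\]
Then
\begin{equation}
\label{eq:bi}
	b_i(x-1)/b(x) \ = \ 1 + (1-p_i) g_i, \qquad b_i(x)/b(x) \ = \ 1 - p_i g_i .
\end{equation}
Up to a constant,
$\log\Phi_\kappa = \log b(x) + \lambda - (x+\kappa)\log\lambda + \kappa\log\sigma^2$. With
$t = \kappa/\sigma^2$ and $\alpha := (x+\kappa)/\lambda - 1 - t$, this gives
\[
	D_i \ := \ \frac{\partial\log\Phi_\kappa}{\partial p_i} \ = \ g_i - \alpha - 2tp_i ,
\]
and $D_0$ is also the derivative with respect to $\mu$. By maximality, $D_i = 0$ if $0 < p_i < 1$,
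$D_i \ge 0$ if $p_i = 1$, $D_0 \le 0$, and $\mu D_0 = 0$. The definition of $\alpha$ can be written as
\begin{equation}
\label{eq:d}
	d \ := \ x - \lambda \ = \ \alpha\lambda + t\lambda_2 .
\end{equation}
Computing $\Ex(X 1_{[X=k]})$ summand by summand yields
\begin{equation}
\label{eq:sizebias}
	k b(k) \ = \ \mu b(k-1) + \sum_i p_i b_i(k-1) .
\end{equation}
For $k = x$ it follows from \eqref{eq:bi} that
\[
	d \ = \ \mu g_0 + \sum_i p_i(1-p_i) g_i
	\ = \ \alpha(\lambda-\lambda_2) + 2t(\lambda_2 - \lambda_3) .
\]
Let $\gamma := \lambda_3/\lambda_2$, which lies in $[\Delta,1]$ by the Cauchy--Schwarz inequality.
Comparison with \eqref{eq:d} shows that
\begin{equation}
\label{eq:alpha}
	\alpha \ = \ t(1-2\gamma), \qquad
	d \ = \ \kappa\,\frac{1 + \Delta - 2\gamma}{1-\Delta} \ \in \ [-\kappa,\kappa] .
\end{equation}

\emph{Step 3: No parameter equals one.} Suppose that exactly $\ell \ge 1$ parameters equal one,
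including $p_1$. Then $\ell \le x$ because $b(x) > 0$, and $b(x+1) = b_1(x) = (1-g_1) b(x)$. By
\eqref{eq:sizebias} with $k = x+1$, \eqref{eq:bi} and \eqref{eq:alpha},
\[
	(x+1)(1 - \alpha - 2t - D_1) \ = \ \lambda - \sum_i p_i^2 g_i
	\ = \ \lambda - t\lambda_2 - \ell D_1 .
\]
Inserting $x + 1 = \lambda + d + 1$ and using \eqref{eq:d}, we obtain
\[
	(x+1-\ell) D_1 \ = \ 1 - 2\kappa - (d+1)\,t\,(3-2\gamma) \ < \ 0 .
\]
This contradicts $D_1 \ge 0$.

\emph{Step 4: Few distinct parameters.} Suppose that $D_i = D_j = D_k = 0$ for indices $i,j,k \ge 0$
with distinct values $p_i,p_j,p_k$. As a function of these three parameters,
\[
	b(x) \ = \ A_0 + A_1 v_1 + A_2 v_2 + A_3 v_3 ,
\]
where $v_1,v_2,v_3$ are their elementary symmetric polynomials. The equation $D_i = D_j$ says that
$A_2 + A_3 p_k = -2t\,b(x)$. The same holds with $p_i$ in place of $p_k$, so $A_3 = 0$. For small
$\varepsilon > 0$, the polynomial $(z-p_i)(z-p_j)(z-p_k) - \varepsilon$ has three real zeros close to
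$p_i,p_j,p_k$. Their product $v_3 + \varepsilon$ is positive, so all of them lie in $(0,1)$. Taking them
as new parameters preserves $v_1$, $v_2$ and therefore $\Phi_\kappa$, but increases $\lambda_3$ by
$3\varepsilon$. This contradicts our choice of maximizer.

Hence the positive $p_i$ take at most two values, so their number $n$ is finite. If $\mu > 0$, then
$D_0 = 0$, and they take only one value.

\emph{Step 5: The Poisson summand is present.} Suppose that $\mu = 0$, so that $n \ge x$. Counting
failures gives $(n-k) b(k) = \sum_{i=1}^n (1-p_i) b_i(k)$. Subtracting this identity for $k = x$ from
the one for $k = x-1$, we get
\[
	(n-x+1) g_0 + 1 \ = \ \sum_{i=1}^n (1-p_i) g_i \ = \ \alpha(n-\lambda) + 2\kappa .
\]
Consequently,
\[
	2\kappa - 1 - (1-d)\alpha \ = \ (n-x+1) D_0 \ \le \ 0 .
\]
If $\Delta > 1/2$, this is impossible, because then $\alpha < 0$ by \eqref{eq:alpha}. It is also
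impossible if $\kappa \ge 5/8$, because \eqref{eq:d} and $\lambda \ge x - \kappa > 1$ imply that
$(1-d)\alpha \le (1-d)d/\lambda < 1/4$.

In both cases, therefore, $\mu > 0$ and $p_1 = \cdots = p_n = p = \gamma$. It follows that
$g_0 = \alpha = t(1-2p)$ and $g_1 = t$. Finally, $m = \mu b(x-1)/b(x) > 0$ and
$m' = n\Pr(Z_1 = 0 \,|\, X = x) = nq\,b_1(x)/b(x) > 0$, so \eqref{eq:stat} follows from \eqref{eq:bi}.
\end{proof}

\subsection{Conditional moments and a power bound}

Let $Q = \Bin(n,p) * \Poiss_\mu$ with $n \ge 1$, $0 < p < 1$ and $\mu > 0$. The shares of the two
components in the variance are
\[
	\nu \ := \ npq/\sigma^2 \qquad\text{and}\qquad \omega \ := \ \mu/\sigma^2 \ = \ 1 - \nu .
\]
Fix $x \ge 2$. Let $m$, $V > 0$ and $T$ be the mean, the variance and the third central moment of $N$
given $X = x$. As before, $m' = m + n - x$, and we put $\zeta := \mu q/p$.

\begin{Proposition}
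\label{prop:moments}
In this setting,
\[
	V + mm' \ = \ \zeta(x-m) \ = \ T + V(m + m' + \zeta)
	\qquad\text{and}\qquad
	\frac{T}{V} \ \ge \ \frac{2V}{\min(m,m')} - 1 .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:moments}]
The probabilities $\Pr(N = k \,|\, X = x)$ are proportional to $\binom{n}{x-k}\zeta^k/k!$. Comparing
consecutive weights shows that $\Ex(N(N+n-x) \,|\, X = x) = \zeta(x-m)$, which is the first identity.
It holds for every $\zeta > 0$. The operator $\zeta\, d/d\zeta$ maps $m$ to $V$ and $V$ to $T$, and
applying it gives the second identity.

The conditional generating function of $N - (x-n)_+$ is a multiple of the Laguerre polynomial
$L_{\min(n,x)}^{(|n-x|)}(-\zeta z)$. Its zeros in $z$ are real and negative
\citep[Theorem~3.3.1]{Szego}. So $N - (x-n)_+$ is conditionally distributed as a sum of independent
Bernoulli variables, with parameters $\theta_j$ such that $\sum_j \theta_j = \min(m,m')$. By the
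Cauchy--Schwarz inequality,
\[
	T + V \ = \ 2\sum_j \theta_j(1-\theta_j)^2 \ \ge \ 2V^2/\min(m,m') . \qedhere
\]
\end{proof}

For $\kappa = 18/25$, these relations are incompatible with \eqref{eq:stat}. This gives the next bound.

\begin{Proposition}
\label{prop:power}
On $\PP$ we have $(1-\Delta)^{18/25}\, r(x) \le 1$ for all $x \ge 2$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:power}]
Suppose not, and take the maximizer from Proposition~\ref{prop:max} with $\kappa = 18/25$. Put
$s := pt$, which lies in $(0,1)$ by \eqref{eq:stat}, and $h := 1 + \alpha/2 = 1 - s + t/2 > 0$. Note
that $nqs = \kappa\nu$ and $\mu t = \kappa\omega$. From \eqref{eq:stat} we get $x - m = np(1+qt)$, and
hence
\[
	\zeta(x-m) \ = \ \mu nq\,(h + t/2), \qquad V \ = \ \zeta(x-m) - mm' \ = \ 2\mu nq\,sh .
\]
Furthermore,
\[
	\frac{V}{m} = \frac{2\kappa\nu h}{1+\alpha}, \qquad
	\frac{V}{m'} = \frac{2\kappa p\omega h}{1-s}, \qquad
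	s(m+m'+\zeta) = \kappa + \kappa s(2q\omega - 1) .
\]
Thus Proposition~\ref{prop:moments} yields
\[
	h + t/2 \ = \ 2h\bigl( \kappa + s(T/V - \kappa + 2\kappa q\omega) \bigr)
	\ \ge \ 2h\bigl( \kappa - (1-\kappa)s + 2\kappa sE \bigr) ,
\]
where $E := \max(E_1,E_2)$ and
\[
	E_1 \ := \ \frac{\nu}{1+\alpha} - p\omega, \qquad
	E_2 \ := \ \frac{2p\omega h}{1-s} + q\omega - 1 .
\]
For our value of $\kappa$ this reads
\begin{equation}
\label{ineq:key}
	t/2 \ \ge \ h\,(0.44 - 0.56\,s + 2.88\,sE) .
\end{equation}
For fixed $p$ and $t$, $E_1$ decreases and $E_2$ increases in $\omega = 1-\nu$. The two agree at
$\omega = (1-s)/(1+p-2ps)$, and evaluating them there gives
\begin{equation}
\label{ineq:E}
	E \ \ge \ \frac{ps}{1+p-2ps} \ > \ 0 .
\end{equation}

\emph{Case 1: $p \ge 1/2$.} Here $t/2 \le s$, which implies $t/(2h) \le s$, and \eqref{ineq:E} gives
$E \ge s/(3-2s)$. So \eqref{ineq:key} leads to
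\[
	0 \ \ge \ (0.44 - 1.56\,s)(3-2s) + 2.88\,s^2 \ = \ 6s^2 - 5.56\,s + 1.32 .
\]
This is false, because $5.56^2 < 31 < 4 \cdot 6 \cdot 1.32$.

\emph{Case 2: $p < 1/2$.} Here $\alpha = t - 2s > 0$, so
\[
	h(0.44 - 0.56\,s) \ = \ 0.44 - 0.28\,t + \alpha(0.5 - 0.28\,s) \ \ge \ 0.44 - 0.28\,t .
\]
With $\beta := t - 9/16$, it follows from \eqref{ineq:key} and \eqref{ineq:E} that
\begin{equation}
\label{ineq:beta}
	0 \ < \ 2.88\,hsE \ \le \ 0.78\,t - 0.44 \ < \ 0.78\,\beta .
\end{equation}
In particular, $t > 1/2$. Since $x \ge 2$, \eqref{eq:stat} implies that
\[
	\frac{25\,t}{9} \ \le \ \frac{xt}{\kappa}
	\ = \ \omega(1+\alpha) + \nu\Bigl(\frac1q + t\Bigr)
	\ = \ 1 + t + \frac{2s(\nu - \nu_o)}{\nu_o} ,
\]
where
\[
	\nu_o \ := \ \frac{2qt}{1+2qt} \ = \ \frac{t+\alpha}{1+t+\alpha}
	\ \ge \ \frac{1+2\alpha}{3+2\alpha} .
\]
That is, $s(\nu-\nu_o) \ge 8\beta\nu_o/9$. As a function of $\nu$, $E_1$ is affine with slope at least
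$1/(1+\alpha)$. It is nonnegative at $\nu_o$, because $t + \alpha \ge p(1+\alpha)$. Therefore
\[
	2.88\,hsE \ \ge \ 2.56\,\beta\,\frac{h\nu_o}{1+\alpha}
	\ \ge \ 2.56\,\beta\,\frac{(2+\alpha)(1+2\alpha)}{2(1+\alpha)(3+2\alpha)}
	\ \ge \ \frac{2.56}{3}\,\beta ,
\]
which contradicts \eqref{ineq:beta}.
\end{proof}

The function $-(18/25)\log(1-\Delta)$ is convex in $\Delta$, and $(18/25)\log 2 < 1/2$. Hence
$(1-\Delta)^{-18/25} \le e^\Delta$ for $\Delta \le 1/2$, and Propositions~\ref{prop:crude} and
\ref{prop:power} show that on $\PP$,
\begin{equation}
\label{ineq:small}
	r(x) \ \le \ e^\Delta \qquad\text{if } x \le 1 \text{ or } \Delta \le 1/2 .
\end{equation}

\subsection{Bessel and Stirling estimates}

The function
\[
	F(y) \ := \ e^{-y} I_0(y) \ = \ \frac{1}{2\pi}\int_{-\pi}^{\pi} e^{-y(1-\cos\varphi)}\, d\varphi
\]
is decreasing. Let $W$ be a finite sum of independent Bernoulli and Poisson variables with arbitrary
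signs. Then $|\Ex e^{i\varphi W}| \le \exp(-\Var(W)(1-\cos\varphi))$, so Fourier inversion gives
\begin{equation}
\label{ineq:BCV}
	\Pr(W = k) \ \le \ F(\Var(W)) \qquad\text{for all } k .
\end{equation}
This is the argument of \citet[Theorem~1]{BCV}.

Bessel's equation implies that $f'' + 2f' + f/(4y^2) = 0$. So every critical point of $f$ is a strict
local maximum, and there is at most one. The power series of $I_0$ gives $f(0.8) > 1.175$,
$f(1) < 1.1675$ and $f(1.5) < 1.1281$. Since $f(0+) = 0$, the function $f$ has a unique maximizer
$y_* \in (0,1)$ and decreases on $[y_*,\infty)$. It follows that
\begin{equation}
\label{ineq:f}
	f(y) \ \le \ \begin{cases}
		e^{-0.0063}\, C_* & \text{if } y \ge 1 , \\
		e^{-0.04}\, C_* & \text{if } y \ge 3/2 .
	\end{cases}
\end{equation}

Besides the classical bound $n! \le \sqrt{2\pi n}\,(n/e)^n e^{1/(12n)}$, we need Stirling's formula
centered at $u := x + 1/2$. For integers $x \ge 2$,
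\begin{equation}
\label{eq:Stirling}
	x! \ = \ \sqrt{2\pi}\, u^u e^{-u-\epsilon_x}
	\qquad\text{with}\qquad \frac{1}{25u} \ \le \ \epsilon_x \ \le \ \frac{1}{24u} .
\end{equation}
Indeed, $\epsilon_k \to 0$ as $k \to \infty$, and
$\epsilon_{k-1} - \epsilon_k = -\int_0^{1/2}\log(1 - v^2/k^2)\,dv$ lies between $1/(24k^2)$ and
$1/(24(k^2-1/4))$. For $k \ge 3$ the ratio of these two bounds is at least $35/36 > 24/25$, and
$\sum_{k > x} (k^2-1/4)^{-1} = 1/u$.

\subsection{Three bounds for binomial--Poisson convolutions}

Again let $Q = \Bin(n,p) * \Poiss_\mu$ with $n \ge 1$, $0 < p < 1$ and $\mu > 0$. Put
\[
	a \ := \ nq, \qquad c \ := \ \mu/p, \qquad S \ := \ a + c \ = \ \sigma^2/p ,
\]
so that $\lambda = p(n+c)$, $\Delta = np/(n+c)$ and $1 - \Delta = S/(n+c)$. Write
$[n]_j := n(n-1)\cdots(n-j+1)$. Summing over the number $j \ge 0$ of binomial failures and the value
$k \ge 0$ of $N$, we obtain
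\begin{equation}
\label{eq:series}
	r(x) \ = \ \frac{K}{\pi_{n+c}(x)}, \qquad
	K \ := \ \sum_{j - k = n - x} \frac{[n]_j}{n^j}\,\pi_a(j)\,\pi_c(k) .
\end{equation}
Let $x \ge 2$, $u = x+1/2$ and $\xi := n + c - u$. By \eqref{eq:Stirling},
\begin{equation}
\label{eq:Phi}
	\Phi_{1/2} \ = \ \sqrt{2\pi S}\, K e^B, \qquad
	B \ := \ \log\frac{x!\,e^{n+c}}{\sqrt{2\pi}\,(n+c)^u}
	\ = \ \int_0^\xi \frac{v\,dv}{u+v} - \epsilon_x ,
\end{equation}
and
\begin{equation}
\label{ineq:B}
	-\frac{1}{24u} \ \le \ B \ \le \ \frac{\xi^2}{2\min(u,u+\xi)} - \frac{1}{25u} .
\end{equation}

Part~(b) of the next proposition exchanges the roles of $n$ and $x$. Part~(c) is a variant of the
contour estimate in Section~4 of \citet{BCG}.

\begin{Proposition}
\label{prop:three}
For such a convolution and $x \ge 2$, the following inequalities hold:
\begin{itemize}
\item[\rm(a)] $\Phi_{1/2} \le f(S)\, e^B$.
\item[\rm(b)] $\Phi_{1/2} \le f\bigl(n(1-\Delta)\bigr)\, e^{1/(12n)}$, provided that $x \ge \lambda$.
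\item[\rm(c)] $\displaystyle \Phi_{1/2} \le f\bigl(u(1-\Delta)\bigr)
	\exp\Bigl( \frac{\Delta(u-\lambda)^2}{2\lambda} - \frac{1}{25u} \Bigr)$.
\end{itemize}
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:three}]
(a) Since $[n]_j \le n^j$, the sum $K$ is bounded by a point probability of the difference of two
independent Poisson variables with means $a$ and $c$. So $K \le F(S)$ by \eqref{ineq:BCV}.

(b) Let $\vartheta := n/(n+c)$ and $W \sim \Bin(x,\vartheta) * \Poiss_a$. By \eqref{eq:series},
\[
	\Pr(W = n) \ = \ \sum_{j-k = n-x} \binom{x}{k}\frac{c^k n^{x-k}}{(n+c)^x}\,\pi_a(j)
	\ = \ \pi_n(n)\, r(x) .
\]
If $x \ge \lambda$, then $x\vartheta \ge np$, and
\[
	\Var(W) \ = \ a + x\vartheta(1-\vartheta) \ \ge \ n(1 - p\vartheta) \ = \ n(1-\Delta) .
\]
Now apply \eqref{ineq:BCV} and $1/\pi_n(n) \le \sqrt{2\pi n}\, e^{1/(12n)}$.

(c) We have $|1+pw|^2 \le \exp(2p\,\mathrm{Re}\,w + p^2|w|^2)$. For $z = (u/\lambda)e^{i\varphi}$ this
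gives
\begin{align*}
	|G(z)| \ &\le \ \exp\bigl( \lambda\,\mathrm{Re}\,w + \lambda\Delta|w|^2/2 \bigr) \\
	&= \ \exp\Bigl( u - \lambda + \frac{\Delta(u-\lambda)^2}{2\lambda}
		- u(1-\Delta)(1-\cos\varphi) \Bigr) .
\end{align*}
By Cauchy's formula on this circle,
\[
	r(x) \ \le \ x!\,u^{-x}e^u\, F\bigl(u(1-\Delta)\bigr)
		\exp\bigl( \Delta(u-\lambda)^2/(2\lambda) \bigr) ,
\]
and the claim follows from \eqref{eq:Stirling}.
\end{proof}


\section{Proofs of the main results}
\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sqrt}]
If $x \le 1$ or $\Delta \le 1/2$, then \eqref{ineq:small} gives
\[
	\sqrt{1-\Delta}\; r(x) \ \le \ \sqrt{1-\Delta}\; e^\Delta \ \le \ \sqrt{e/2} \ < \ 1.17 \ < \ C_* .
\]
Suppose that $\sup_\PP \Phi_{1/2} > C_*$ for some $x \ge 2$. Then the maximizer from
Proposition~\ref{prop:max} has $\Delta > 1/2$. So it is a binomial--Poisson convolution satisfying
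\eqref{eq:stat} with $t = 1/(2pS)$. We obtain a contradiction by showing that $\Phi_{1/2} \le C_*$ at
this point.

Note that $a = \nu S$ and $c = \omega S$, and put
\[
	Y \ := \ 1 + p(S-1), \qquad \tau \ := \ 1 - p\omega \ = \ q + p\nu .
\]
Then \eqref{eq:stat} becomes
\begin{equation}
\label{eq:mm}
	m \ = \ \omega(Y - 1/2) \ > \ 0, \qquad m' \ = \ \nu(S - 1/2) \ > \ 0, \qquad m' - m \ = \ n - x .
\end{equation}
It also gives $x - \lambda = \mu\alpha + npqt = 1/2 - p\omega$, that is, $u - \lambda = \tau$. Since
$n + c = S(\nu/q + \omega) = S\tau/q$, we find that
\begin{equation}
\label{eq:par}
	\lambda = \frac{pS\tau}{q}, \qquad \Delta = \frac{p\nu}{\tau}, \qquad u = \frac{\tau Y}{q}, \qquad
	u(1-\Delta) = Y, \qquad \xi = \tau(S-1) .
\end{equation}
In particular, $\Delta > 1/2$ means that $p\nu > q$.

\emph{Case 1: $n > x$.} By \eqref{eq:mm} we have $m' > 1$, so $S > 1$ and $Y > 1$. Hence
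\[
	n(1-\Delta) \ \ge \ a \ = \ m' + \nu/2 \ \ge \ 1 + m + \nu/2 \ \ge \ 3/2 .
\]
Moreover, $m' > m$ and $Y - 1/2 > p(S-1/2)$ imply that $\nu > p\omega$. So
$p\omega \le \min(\nu,\omega) \le 1/2$, which means that $x \ge \lambda$. As $n \ge 3$,
Proposition~\ref{prop:three}\,(b) and \eqref{ineq:f} yield $\Phi_{1/2} \le e^{1/36 - 0.04}\,C_* < C_*$.

\emph{Case 2: $n \le x$ and $S \ge 1$.} Now $Y \le S$ and $m' \le m$, so $\nu \le 1/2 \le \omega$.
Together with $p\nu > q$, this gives $p > 2/3$ and $\tau < 2/3$. By \eqref{ineq:B}, \eqref{eq:par} and
$u \ge 5/2$,
\[
	B \ \le \ \frac1u \Bigl( \frac{2(S-1)^2}{9} - \frac{1}{25} \Bigr) \ \le \ \begin{cases}
		0.0063 & \text{if } 1 \le S \le 3/2 , \\
		0.034 & \text{if } 3/2 \le S \le 7/4 .
	\end{cases}
\]
In both ranges, $\Phi_{1/2} \le C_*$ by Proposition~\ref{prop:three}\,(a) and \eqref{ineq:f}. If
$S > 7/4$, then $u(1-\Delta) = Y > 3/2$, and the exponent in Proposition~\ref{prop:three}\,(c) equals
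\[
	\frac{\nu q}{2S} - \frac{q}{25\,\tau Y}
	\ \le \ \frac{q}{S}\Bigl( \frac14 - \frac{3}{50} \Bigr)
	\ \le \ \frac{4}{21}\cdot 0.19 \ < \ 0.04 .
\]
So $\Phi_{1/2} \le C_*$ by \eqref{ineq:f}.

\emph{Case 3: $n \le x$ and $S < 1$.} Here $Y < 1$, so $x - n < m < 1/2$, and therefore $n = x$. Thus
$\xi = c - 1/2$, which is negative by \eqref{eq:par}. For fixed $n = x$, regard $B$ in \eqref{eq:Phi} as
a function of $c \ge 0$. It is convex, and $B(0) \le 1/(12n) \le 1/24$. By \eqref{ineq:B},
\[
	B(c) \ \le \ \frac{1}{32u - 8} - \frac{1}{25u} \ < \ 0 \qquad\text{for } 1/4 \le c \le 1/2 .
\]
For such $c$, Proposition~\ref{prop:three}\,(a) gives $\Phi_{1/2} \le C_*$. For $c < 1/4$, convexity
gives $B(c) \le (1-4c)/24$. Furthermore,
\[
	\sqrt{2\pi S}\,K \ \le \ \sqrt{2\pi S}\, e^{-S+ac}
	\ = \ \sqrt{2\pi S}\, e^{-(1-c)S - c^2}
	\ \le \ \sqrt{\frac{\pi}{e(1-c)}}\; e^{-c^2} ,
\]
where the last step maximizes over $S$. Since $-\frac12\log(1-c) \le c/2 + c^2/3$ for
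$0 \le c \le 1/4$,
\[
	\Phi_{1/2} \ \le \ \sqrt{\pi/e}\, \exp\Bigl( \frac{1}{24} + \frac{c}{3} - \frac{2c^2}{3} \Bigr)
	\ \le \ \sqrt{\pi/e}\; e^{1/12} \ < \ 1.17 \ < \ C_* . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
Proposition~\ref{prop:crude} gives $r(x) \le e^\Delta$ for $x \le 1$, and
Proposition~\ref{prop:power} gives $r(x) \le (1-\Delta)^{-18/25}$ for $x \ge 2$. The statement for
$\Delta \le 1/2$ is contained in \eqref{ineq:small}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorems~\ref{thm:sqrt} and \ref{thm:exp}. A single Bernoulli variable
with parameter $\delta$ has $\Delta = \delta$ and $r(1) = e^\delta$. So $R(\delta) \ge e^\delta$, which
settles the case $\delta \le 1/2$. For $1/2 \le \delta \le 3/5$ it gives
$\sqrt{1-\delta}\,R(\delta) \ge \sqrt{0.4}\,e^{0.6} > 1.15$.

Every binomial--Poisson convolution with $\Delta = \delta$ satisfies $r(x) \le R(\delta)$. To see this,
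replace $\Poiss_\mu$ with $\Bin(k,\mu/k)$, which changes $\Delta$ to
$\delta_k := \delta + \mu^2/(k\lambda)$. Then multiply all parameters by $\delta/\delta_k$ to restore
$\Delta = \delta$, and let $k \to \infty$.

Now let $\delta \ge 3/5$ and $\ell := (1-\delta)^{-1} - 1/2 \ge 2$. For an integer $n \ge 2$, choose $p$
and $\mu$ such that $a = c = n/(2\ell)$. Then $S = n/\ell$ and $\Delta = \delta$. Taking $x = n$ in
\eqref{eq:series}--\eqref{ineq:B} gives
\begin{equation}
\label{ineq:lower}
	\sqrt{1-\delta}\,R(\delta) \ \ge \ e^{-1/(24n+12)} \sqrt{2\pi S}\, e^{-S}
		\sum_{k \ge 0} \frac{[n]_k}{n^k}\,\frac{(S/2)^{2k}}{k!^2} .
\end{equation}
If $n = \lfloor y_*\ell\rfloor$ and $\delta \to 1$, then $n \to \infty$ and $S \to y_*$. By dominated
convergence, the right-hand side tends to $f(y_*) = C_*$.

For the uniform lower bound take $n = \lfloor\ell\rfloor$, so that $2/3 < S \le 1$. The right-hand side
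of \eqref{ineq:lower} is then at least
\[
	\psi(S) \ := \ e^{-1/60}\sqrt{2\pi S}\, e^{-S} P(S), \qquad P(S) \ := \ 1 + S^2/4 + S^4/128 .
\]
Since $P'' \le P/2$, we have $(\log\psi)''(S) \le 1/2 - 1/(2S^2) \le 0$ on $(0,1]$. Hence the minimum of
$\psi$ over $[2/3,1]$ is attained at an endpoint. The values $\psi(2/3) = 1.149\ldots$ and
$\psi(1) = 1.1407\ldots$ both exceed $1.14$.
\end{proof}


\begin{thebibliography}{9}

\bibitem[Antonelli and Regoli(2005)]{AR}
S.~Antonelli and G.~Regoli (2005).
On the Poisson-binomial relative error.
\emph{Statist. Probab. Lett.} \textbf{71}, 249--256.

\bibitem[Baillon et~al.(2016)]{BCV}
J.-B.~Baillon, R.~Cominetti and J.~Vaisman (2016).
A sharp uniform bound for the distribution of sums of Bernoulli trials.
\emph{Combin. Probab. Comput.} \textbf{25}, 352--361. arXiv:0806.2350.

\bibitem[Barbour and Hall(1984)]{BH}
A.~D.~Barbour and P.~Hall (1984).
On the rate of Poisson convergence.
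\emph{Math. Proc. Cambridge Philos. Soc.} \textbf{95}, 473--480.

\bibitem[Bobkov et~al.(2019)]{BCG}
S.~G.~Bobkov, G.~P.~Chistyakov and F.~G\"otze (2019).
Non-uniform bounds in the Poisson approximation with applications to informational distances.~II.
arXiv:1906.09156.

\bibitem[D\"umbgen et~al.(2021)]{DSW}
L.~D\"umbgen, R.~J.~Samworth and J.~A.~Wellner (2021).
Bounding distributional errors via density ratios.
\emph{Bernoulli} \textbf{27}, 818--852. arXiv:1905.03009.

\bibitem[D\"umbgen and Wellner(2020)]{DW}
L.~D\"umbgen and J.~A.~Wellner (2020).
The density ratio of Poisson binomial versus Poisson distributions.
\emph{Statist. Probab. Lett.} \textbf{165}, 108862. arXiv:1910.03444.

\bibitem[Hoeffding(1956)]{Hoeffding}
W.~Hoeffding (1956).
On the distribution of the number of successes in independent trials.
\emph{Ann. Math. Statist.} \textbf{27}, 713--721.

\bibitem[Szeg\H{o}(1975)]{Szego}
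G.~Szeg\H{o} (1975).
\emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, Providence.

\end{thebibliography}

\end{document}
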